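\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,enumitem,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[The Exact Rate of Core Convergence]{The Exact Rate of Core Convergence under Replication, with Applications to Exchange and Conic Production}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
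We determine how fast the core shrinks to the price allocations when an economy with $k$ types of agents and $\ell$ goods is replicated $n$ times. Since Debreu's theorem of 1975, the normal rate has been taken to be $1/n$. We prove that, for smooth preferences and $k>\ell$, the rate is $n^{-(k-1)/(\ell-1)}$ at almost every endowment, up to a logarithmic factor whose exponent we also find. This follows from a two-sided formula, valid in every regular economy, that expresses the size of the core through Diophantine approximation of the equilibrium trades. Fast convergence does not depend on smoothness: for arbitrary continuous, monotone, concave utilities, the competitive gap of all core allocations is at most $n^{-(k-1)/(\ell-1)+o(1)}$ at almost every endowment, and this exponent is optimal. For conic production games, the same bound holds for the distance from the core to the dual allocation, whatever the cone. For the standard cones of convex optimization, the exact generic exponent is determined by $k$ and the rank of the Hessian of the value function.
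\end{abstract}

\section{Introduction}\label{sec:intro}

Optimal dual prices yield stable allocations. \citet{Owen75} proved this for linear production games, and \citet{MP26} have recently carried it over to conic programs, covering Cobb--Douglas technologies and several portfolio models. The core is usually larger than the set of dual allocations, so one wants to know how much of it the prices miss. The classical form of this question goes back to Edgeworth: fix $k$ types of agents and $\ell$ goods, take $n$ copies of each type, and let $n$ grow. The core then shrinks to the price allocations, both in exchange economies \citep{DS63} and in linear production games \citep{Owen75}.

The speed of this convergence has been measured in two ways. The first is the \emph{distance} from the core to the competitive allocations. \citet{Debreu75} proved that it is $O(1/n)$ in regular smooth economies. \citet{Grodal75} and \citet{Cheng81} extended his bound, and the latter proposed $1/n$ as the normal rate. Without smoothness or regularity, convergence can be arbitrarily slow \citep{Shapley75,Aumann79}. In linear production games it takes finitely many steps when the dual optimum is unique or the data are rational \citep{Owen75,SZ84}.

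The second measure is the \emph{competitive gap}, the amount of money by which an allocation fails to be an equilibrium. It is $O(1/n)$ under very weak hypotheses \citep{Dierker75,Anderson78} and $O(1/n^2)$ under smoothness \citep{Anderson87}. Related bounds on the size of blocking coalitions are given by \citet{BE19}. The closest precursor of our work is an unpublished result of \citet{Geller87}, reported in the survey of \citet{Anderson92}. As we recall that report, it obtains an almost quartic rate for the gap in generic replica sequences with two goods, by number-theoretic means. We have not been able to consult the original. The order $n^{-4+o(1)}$ is the case $k=3$, $\ell=2$ of Corollary~\ref{cor:generic} below.

This paper finds the true rate for all $k$ and $\ell$. For smooth preferences, $1/n$ is the rate at almost every endowment only when there are no more types than goods. Beyond that point, every further type adds $1/(\ell-1)$ to the exponent. The reason is that a coalition can choose the numbers of its members so that their net trades almost cancel. Such a coalition loses very little by leaving the market, and so it can object to very small departures from competitive prices.

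\subsection*{Contributions and Organization}

Two ideas underlie the results:
\begin{enumerate}[label=(\roman*)]
\item on the \textbf{conceptual} side, the rate of core convergence is an arithmetic invariant of the equilibrium trades;
\item on the \textbf{methodological} side, a noncompetitive core allocation produces a convex body without integer points, to which Khinchin's flatness theorem applies. This step uses no derivatives.
\end{enumerate}
For $k>\ell$, they lead to the following statements.
\begin{enumerate}
\item For \textbf{arbitrary concave utilities}, the gap is at most $n^{-(k-1)/(\ell-1)+o(1)}$ at almost every endowment (Theorem~\ref{th:concave}). The exponent is optimal, already for utilities given by linear programs (Proposition~\ref{prop:leontief}).
\item In \textbf{every regular smooth economy}, the distance is bounded above and below by one Diophantine function (Theorem~\ref{th:smooth}). At almost every endowment the distance is $n^{-(k-1)/(\ell-1)+o(1)}$ and the gap is $n^{-2(k-1)/(\ell-1)+o(1)}$. The economies that attain Debreu's rate form a dense null set (Corollaries~\ref{cor:generic} and~\ref{cor:debreu}).
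\item In \textbf{conic production games}, the generic distance is at most $n^{-(k-1)/(\ell-1)+o(1)}$ for every cone. We find the exact exponent for all the cones considered by \citet{MP26} (Theorem~\ref{th:production}).
\end{enumerate}

Section~\ref{sec:prelims} sets up the model and proves the basic lemmas. Sections~\ref{sec:concave}, \ref{sec:smooth} and~\ref{sec:production} treat concave economies, smooth economies and conic production games, respectively. Section~\ref{sec:conclusion} closes with some open questions.

\section{Replicated Economies}\label{sec:prelims}

Fix $k,\ell\geq2$ and put
\[
d:=k-1,\qquad r:=\ell-1.
\]
We write $|\cdot|$ for the Euclidean norm, $\one$ for a vector of ones, and $\Delta:=\{p\in\R^\ell_+:p\cdot\one=1\}$ for the price simplex. Volumes in $\Delta$ and in $\one^\perp$ are $r$-dimensional. The letters $c,C$ denote positive constants, independent of $n$, that may change from line to line. The symbol $\asymp$ means equality up to such factors.

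Type $i\in\{1,\dots,k\}$ has an endowment $e_i\in\R^\ell_{++}$ and a utility $U_i:\R^\ell_+\to\R$. Utilities are always continuous, quasiconcave and nondecreasing, with $U_i(y+\theta\one)>U_i(y)$ for $\theta>0$. An \emph{allocation} is a family $x=(x_1,\dots,x_k)$ in $\R^\ell_+$ with $\sum_ix_i=\sum_ie_i$. Its \emph{net trades} are $z_i:=x_i-e_i$, and $Z$ is the $\ell\times d$ matrix with columns $z_1,\dots,z_d$.

\subsection*{Core and competitive gap}
A coalition of the $n$-fold replica has a \emph{profile} $s\in\{0,\dots,n\}^k\setminus\{0\}$, which counts its members of each type. Put $e(s):=\sum_is_ie_i$. The profile \emph{blocks} $x$ if there are bundles $y_i$ with $\sum_is_iy_i=e(s)$ and $U_i(y_i)>U_i(x_i)$ whenever $s_i>0$. By quasiconcavity, a coalition gains nothing by treating its members of one type differently.

The \emph{core} $\C_n(e)$ is the set of allocations blocked by no such profile. It is the equal-treatment part of the core of the replica, which is the whole core when preferences are strictly convex \citep{DS63}. The sets $\C_n(e)$ are compact and decrease with $n$. An allocation is \emph{competitive} if, for some $p\in\Delta$, each $x_i$ maximizes $U_i(y)$ subject to $p\cdot y\leq p\cdot e_i$.

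The expenditure function $E_i(p,v):=\inf\{p\cdot y:U_i(y)\geq v\}$ is concave and continuous in $p\in\Delta$. Given an allocation $x$, define the convex functions
\[
w_i(p):=p\cdot e_i-E_i(p,U_i(x_i)),\qquad R_i(p):=p\cdot x_i-E_i(p,U_i(x_i))\geq0,
\]
and $R:=\sum_iR_i=\sum_iw_i$. Since $w_i=R_i-p\cdot z_i$ and $\sum_iz_i=0$, every $s\in\R^k$ satisfies
\begin{equation}\label{eq:identity}
\sum_is_iw_i(p)=\sum_is_iR_i(p)-p\cdot Zu,\qquad\text{where } u:=(s_i-s_k)_{i\leq d}.
\end{equation}

\begin{definition}[Gap and distance]
The \emph{competitive gap} of $x$ is $\gamma(x):=\min_{p\in\Delta}\max_iw_i(p)$. We denote by $\gamma_n(e)$ the supremum of the gap over $\C_n(e)$, and by $\rho_n(e)$ the largest distance from a point of $\C_n(e)$ to the set of competitive allocations.
\end{definition}

Since $\sum_iw_i\geq0$, the gap is nonnegative. A minimizing price $\bar p$ satisfies $\bar p\cdot z_i\geq-\gamma(x)$ for all $i$, and therefore
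\begin{equation}\label{eq:pbar}
R(\bar p)\leq k\gamma(x),\qquad |\bar p\cdot z_i|\leq k\gamma(x)\quad\text{for all }i.
\end{equation}
Thus every agent meets the budget constraint and minimizes expenditure, up to $k\gamma(x)$. Up to a factor depending on $k$, this is the gap of \citet{Anderson87}. As endowments are strictly positive, $\gamma(x)=0$ if and only if $x$ is competitive.

\begin{lemma}\label{lem:block}
A profile $s$ blocks $x$ if and only if $\sum_is_iw_i(p)>0$ for every $p\in\Delta$.
\end{lemma}

\begin{proof}
Suppose $s$ blocks with bundles $y_i$. For small $\eps>0$, the bundles $(1-\eps)y_i$ are still preferred. Hence $\sum_is_iw_i(p)\geq\eps\,p\cdot e(s)>0$.

Conversely, let $\eps>0$ be the minimum of $\sum_is_iw_i$ on $\Delta$. The set $\sum_is_i\{y:U_i(y)\geq U_i(x_i)\}$ is closed, convex and closed upwards. By the separation theorem, it contains $e(s)-\eps\one$. Dividing the remainder $\eps\one$ equally makes all the members better off.
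\end{proof}

\subsection*{Convex bodies without integer points}
We use the \emph{flatness theorem} of Khinchin \citep[see][]{KL88} in the following form. There is a constant $\kappa_d$ such that, if $K\subset\R^d$ is a convex body with $K=-K$ and some translate of $K$ misses $\Z^d$, then $\kappa_dK^\circ$ contains a nonzero integer vector. Here $K^\circ:=\{a:a\cdot u\leq1\ \forall u\in K\}$ is the polar body.

The next lemma is the source of our upper bounds for economies. It says that a core allocation with positive gap has trades whose values, under a suitable price change, are all close to integers.

\begin{lemma}\label{lem:flat}
There is a constant $A$, depending only on $k$, with the following property. Let $n\geq2$, $x\in\C_n(e)$ and $0<\tau\leq\gamma(x)\leq2\tau$. Put $\Pi:=\{p\in\Delta:R(p)\leq2k\tau\}$. Then there are $a\in\Z^d\setminus\{0\}$ and $\xi\in\Pi-\Pi$ such that
\begin{equation}\label{eq:resonance}
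\Bigl|a-\frac{A}{n\tau}Z^\top\xi\Bigr|\leq\frac An.
\end{equation}
\end{lemma}

\begin{proof}
By the minimax theorem, there is a probability vector $\sigma\in\R^k_+$ with $\sum_i\sigma_iw_i\geq\tau$ on $\Delta$. Since the profile $\one$ does not block, Lemma~\ref{lem:block} gives $p_0\in\Delta$ with $R(p_0)=0$. Let $\lambda:=n/8$ and
\[
K:=\{u\in\R^d:\|u\|_\infty\leq\lambda,\ |p\cdot Zu|\leq\lambda\tau/2\ \ \forall p\in\Pi\}.
\]
We claim that
\begin{equation}\label{eq:allp}
p\cdot Zu<\lambda\tau+\lambda R(p)\qquad\text{for all }u\in K,\ p\in\Delta.
\end{equation}
This is clear for $p\in\Pi$. Otherwise put $\theta:=2k\tau/R(p)<1$. By convexity $p_\theta:=p_0+\theta(p-p_0)$ lies in $\Pi$. As $p=p_0+(p_\theta-p_0)/\theta$, we get $p\cdot Zu\leq\lambda\tau/2+\lambda\tau/\theta$, which proves \eqref{eq:allp}.

Choose $\mu\in[2\lambda,2\lambda+1]$ with $\lambda\sigma_k+\mu\in\Z$. For $u\in K$, the vector $s:=\lambda\sigma+\mu\one+(u,0)$ has all its entries in $(0,n]$, and its last entry is an integer. By \eqref{eq:identity}, applied to $\mu\one+(u,0)$, and by \eqref{eq:allp},
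\[
\sum_is_iw_i(p)\geq\lambda\tau+\lambda R(p)-p\cdot Zu>0\qquad\text{for all }p\in\Delta.
\]
If $s$ were integral, it would block $x$. Hence $(\lambda\sigma_i+\mu)_{i\leq d}+K$ misses $\Z^d$.

The polar $K^\circ$ is the convex hull of the $\ell_1$-ball of radius $1/\lambda$ and the two sets $\pm\frac{2}{\lambda\tau}Z^\top\Pi$. The flatness theorem thus gives $a\in\Z^d\setminus\{0\}$, $p',p''\in\Pi$ and $\theta',\theta''\in[0,1]$ with
\[
\Bigl|a-\frac{16\kappa_d}{n\tau}Z^\top(\theta'p'-\theta''p'')\Bigr|\leq\frac{8\kappa_d}{n}.
\]
The price $\bar p$ of \eqref{eq:pbar} belongs to $\Pi$, and
\[
\theta'p'-\theta''p''=\bigl[\bar p+\theta'(p'-\bar p)\bigr]-\bigl[\bar p+\theta''(p''-\bar p)\bigr]+(\theta'-\theta'')\bar p.
\]
Both brackets lie in $\Pi$. By \eqref{eq:pbar}, dropping the last term increases the error by at most $32k^{3/2}\kappa_d/n$. Since $\Pi-\Pi$ is convex and contains $0$, we may rescale to obtain \eqref{eq:resonance} with a single constant $A$.
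\end{proof}

For $n\geq2A$, the second term in \eqref{eq:resonance} has norm at least $1/2$. This recovers the classical estimate
\begin{equation}\label{eq:classical}
\gamma_n(e)\leq C/n,
\end{equation}
uniformly for bounded $e$. In particular, every point of $\bigcap_n\C_n(e)$ is competitive, and $\rho_n(e)\to0$ by compactness.

\subsection*{Diophantine approximation}
Exact rates will be expressed through the following function.

\begin{definition}[Rate function]
For a linear subspace $V\subseteq\R^d$ and $T>0$, let
\[
\varphi_V(T):=\sup\Bigl\{\frac1{T|a|}:a\in\Z^d\setminus\{0\},\ \dist(a,V)\leq\frac1T\Bigr\},\qquad\sup\emptyset:=0.
\]
\end{definition}

This function is nonincreasing and at most $1/T$. If $V=\{0\}$, it vanishes for $T>1$.

We recall the \emph{Khintchine--Groshev theorem} \citep[see][]{BV10}. Let $\psi$ be positive and nonincreasing, and let $1\leq m<d$. For almost every $M\in\R^{(d-m)\times m}$, the inequality $\min_{a''\in\Z^{d-m}}\|Ma'-a''\|_\infty<\psi(\|a'\|_\infty)$ has finitely many solutions $a'\in\Z^m\setminus\{0\}$ if $\sum_{H\geq1}H^{m-1}\psi(H)^{d-m}$ converges, and infinitely many if it diverges.

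\begin{lemma}\label{lem:arith}
Let $V\subseteq\R^d$ have dimension $m$.
\begin{enumerate}[label=\rm(\alph*)]
\item If $V$ contains a nonzero integer vector, then $\varphi_V(T)\asymp1/T$. Otherwise $T\varphi_V(T)\to0$.
\item If $m\geq1$, then $\varphi_V(T)\geq cT^{-d/m}$ for all $T\geq1$.
\item Let $1\leq m<d$. For almost every $Y\in\R^{m\times d}$, the row space $V$ of $Y$ satisfies $\varphi_V(T)=O(T^{-d/m}(\log T)^{1/m+\eps})$ for every $\eps>0$, and $\varphi_V(T)\geq cT^{-d/m}(\log T)^{1/m}$ for an unbounded set of $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because a ball contains only finitely many integer vectors. For (b), apply Minkowski's convex body theorem to the product of a ball of radius $CT^{(d-m)/m}$ in $V$ and a ball of radius $1/T$ in $V^\perp$.

For (c), write $Y=[Y_1\ Y_2]$ with $Y_1$ invertible. Then $V$ is the graph of $M:=(Y_1^{-1}Y_2)^\top$, and $\dist((a',a''),V)\asymp|Ma'-a''|$. A null set of matrices $M$ corresponds to a null set of matrices $Y$. For almost every $M$, the graph contains no nonzero integer vector. Take
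\[
\psi(H):=\bigl(H^m\log^\beta(1+H)\bigr)^{-1/(d-m)}.
\]
For $\beta>1$ the series converges, so $\dist(a,V)\geq c\psi(|a|)$ for all integer $a\neq0$. Hence, for large $T$, the condition $\dist(a,V)\leq1/T$ forces $|a|\geq cT^{(d-m)/m}(\log T)^{-\beta/m}$. This is the upper bound.

For $\beta=1$ the series diverges, so infinitely many $a$ satisfy $\dist(a,V)\leq C\psi(|a|)$. For each of them, define $T$ by $1/T=C\psi(|a|)$. Then $|a|\asymp T^{(d-m)/m}(\log T)^{-1/m}$, which is the lower bound.
\end{proof}

Finally, we fix coordinates for balanced trades. Given a strictly positive $p\in\Delta$ and $Y\in\R^{r\times d}$, let $\zeta(p,Y)$ be the unique family $\zeta_1,\dots,\zeta_k\in p^\perp$ such that $\sum_i\zeta_i=0$ and the first $r$ coordinates of $\zeta_1,\dots,\zeta_d$ form the columns of $Y$. The matrices $[\zeta_1\cdots\zeta_d]$ and $Y$ have the same row space.

\section{Replication in Concave Economies}\label{sec:concave}

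In this section the only additional hypothesis is concavity. Kinks, flat pieces and boundary consumption are all allowed, as they must be when utilities are optimal values of conic programs.

\begin{theorem}\label{th:concave}
Let $U_1,\dots,U_k$ be concave, and let $\Omega:=[1/\omega,\omega]^{k\ell}$ with $\omega>1$. There is a constant $C$, depending only on the utilities and on $\omega$, such that
\begin{equation}\label{eq:tail}
\vol\{e\in\Omega:\gamma_n(e)\geq\tau\}\leq\frac{C}{n^{k-1}\,\tau^{\ell-1}}\qquad\text{for all }n\geq1,\ \tau>0.
\end{equation}
Consequently, for almost every $e$ and every $\eps>0$,
\[
\gamma_n(e)=O\Bigl(n^{-\frac{k-1}{\ell-1}}(\log n)^{\frac1{\ell-1}+\eps}\Bigr).
\]
\end{theorem}

The proof shows that \eqref{eq:resonance} is rarely solvable. The difficulty is that the set $\Pi$ is large at a kink, which leaves many choices for $\xi$. The next lemma bounds its size in mean square, uniformly over all concave functions. Its proof uses a reciprocity between the volumes of caps and of dual caps that is familiar in polytope approximation \citep{AFM12}.

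\begin{lemma}\label{lem:caps}
Let $E:\Delta\to\R$ be concave and continuous, and put $G(p,b):=p\cdot b-E(p)$. Let $B\subset\R^\ell$ be a compact set with $G\geq0$ on $\Delta\times B$. For $\eps>0$, let $S(b):=\{p\in\Delta:G(p,b)\leq\eps\}$. Then
\[
\int_B(\vol S(b))^2\,db\leq C\eps^\ell,
\]
where $C$ depends only on $\ell$.
\end{lemma}

\begin{proof}
Put $H(p):=\{b\in B:G(p,b)\leq\eps\}$. Fix $b\in B$ with $\vol S(b)>0$. By John's theorem, the convex set $S(b)$ contains $p_b+\mathcal E$, where $\mathcal E\subset\one^\perp$ is a centered ellipsoid with $\vol\mathcal E\geq r^{-r}\vol S(b)$.

Let $p\in p_b+\frac12\mathcal E$ and $b'\in H(p)$. For every $\eta\in\frac12\mathcal E$ we have $p+\eta\in S(b)$, so
\[
\eta\cdot(b'-b)=G(p+\eta,b')-G(p+\eta,b)-G(p,b')+G(p,b)\geq-2\eps.
\]
Thus the projection of $b'-b$ on $\one^\perp$ lies in $4\eps\mathcal E^\circ$, which has volume $C\eps^r/\vol\mathcal E$. Moreover, $|p\cdot(b'-b)|\leq\eps$. The linear map that sends $y$ to the pair formed by $p\cdot y$ and the projection of $y$ on $\one^\perp$ multiplies volumes by $\ell^{-1/2}$. Therefore
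\begin{equation}\label{eq:mahler}
\vol H(p)\cdot\vol S(b)\leq C\eps^\ell.
\end{equation}

Let $\Gamma$ be the measurable set of pairs $(p,b)\in\Delta\times B$ that satisfy $G(p,b)\leq\eps$ and \eqref{eq:mahler}. We have shown that the section of $\Gamma$ at $b$ has volume at least $(2r)^{-r}\vol S(b)$. Its section $\Gamma_p$ at $p$ is contained in $H(p)$. By Fubini's theorem and \eqref{eq:mahler},
\[
\int_B(\vol S(b))^2\,db\leq C\int_\Delta\int_{\Gamma_p}\vol S(b)\,db\,dp\leq C\int_\Delta\eps^\ell\,dp.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:concave}]
All constants below depend only on the utilities and on $\omega$. Gaps never exceed $\omega$, so we may assume that $n$ is large. It is enough to bound by $Cn^{-d}\tau^{-r}$ the measure of the set of $e\in\Omega$ for which some $x\in\C_n(e)$ has $\tau\leq\gamma(x)\leq2\tau$. Summing over $\tau,2\tau,4\tau,\dots$ then gives \eqref{eq:tail}. By \eqref{eq:classical}, we may also assume that $\tau\leq1/2$.

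\smallskip\noindent\emph{Step 1: fixing the utility levels.}
The utility of type $i$ at any allocation lies in $I_i:=[U_i(0),U_i(k\omega\one)]$. Since $U_i$ is concave, $E_i(p,\cdot)$ is convex. It is also nondecreasing, with values in $[0,k\omega+1]$ up to the level $U_i((k\omega+1)\one)>\max I_i$. Hence it is Lipschitz on $I_i$, uniformly in $p$. It follows that $\gamma(x)$ and $\min_p\sum_is_iw_i(p)$ are continuous in $(x,e)$.

There are at most $C\tau^{-k}$ vectors $v$ with $v_i\in I_i\cap(U_i(0)+\tau\Z)$ for all $i$. Fix one of them, and call an allocation \emph{admissible} if $v_i\leq U_i(x_i)\leq v_i+\tau$ for all $i$. Let $\Omega_v$ be the set of $e\in\Omega$ for which some admissible $x\in\C_n(e)$ has $\tau\leq\gamma(x)\leq2\tau$. This set is compact by Lemma~\ref{lem:block}. We must show that
\begin{equation}\label{eq:goal}
\vol\Omega_v\leq C\tau^{k-r}n^{-d}.
\end{equation}

Let $B:=\{\sum_ie_i:e\in\Omega_v\}$ and $G(p,b):=p\cdot b-\sum_iE_i(p,v_i)$. If $x$ is admissible with total $b$, the numbers $p\cdot x_i-E_i(p,v_i)$ are nonnegative and add up to $G(p,b)$. Moreover, $G(p,b)\leq R(p)+C_1\tau$ by the Lipschitz bound. Define
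\[
\Pi(b):=\{p\in\Delta:G(p,b)\leq(2k+C_1)\tau\}.
\]
This set contains the set $\Pi$ of Lemma~\ref{lem:flat} for every admissible $x$ with total $b$. Any two such allocations $x,\hat x$ satisfy
\begin{equation}\label{eq:two}
|p\cdot(x_i-\hat x_i)|\leq(2k+C_1)\tau\qquad\text{for all }p\in\Pi(b)\text{ and all }i.
\end{equation}

\smallskip\noindent\emph{Step 2: nets of prices.}
Define $S(b)$ as in Lemma~\ref{lem:caps}, with $\eps:=(2k+C_1+k\omega)\tau$. As $G(\cdot,b)$ is convex and at most $k\omega$,
\[
(1-\tau)\Pi(b)+\tau\Delta\subseteq S(b),\qquad(1-\tau)(\Pi(b)-\Pi(b))+\tau(\Delta-\Delta)\subseteq S(b)-S(b).
\]
Let $\mathcal N\subseteq\Pi(b)$ and $\mathcal N'\subseteq\Pi(b)-\Pi(b)$ be maximal $6\tau$-separated sets. The corresponding translates of $\tau\Delta$ are disjoint, and so are those of $\tau(\Delta-\Delta)$. Also $\vol(S(b)-S(b))\leq C\vol S(b)$, by John's theorem. Therefore
\begin{equation}\label{eq:nets}
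\#\mathcal N,\ \#\mathcal N'\leq C\tau^{-r}\vol S(b).
\end{equation}

\smallskip\noindent\emph{Step 3: fixing the total endowment.}
Use $(e_1,\dots,e_d,b)$ as coordinates on $\Omega$. Fix $b\in B$ and one admissible allocation $\hat x$ with total $b$, and put $\hat z_i:=\hat x_i-e_i$.

Let $e\in\Omega_v$ have total $b$. Apply \eqref{eq:pbar} and Lemma~\ref{lem:flat} to its core allocation $x$. Then replace $x$ by $\hat x$ using \eqref{eq:two}, and replace $\bar p$ and $\xi$ by the nearest points of $\mathcal N$ and $\mathcal N'$. We obtain $p\in\mathcal N$, $q\in\frac A{n\tau}\mathcal N'$ and $a\in\Z^d\setminus\{0\}$ such that
\begin{equation}\label{eq:slabs}
|p\cdot\hat z_i|\leq C\tau,\qquad|q\cdot\hat z_i-a_i|\leq C/n\qquad(i=1,\dots,d).
\end{equation}
Since $a\neq0$, $n$ is large and the $\hat z_i$ are bounded, we have $|q|\geq c$.

Fix such $p$ and $q$. On a bounded set, $q\cdot\hat z_i$ can approach at most $C|q|$ integers, and each of them confines $\hat z_i$ to a slab of width $C/(n|q|)$. Since $q\in\one^\perp$, the linear map used in Lemma~\ref{lem:caps} shows that the vectors $\hat z_i$ satisfying \eqref{eq:slabs} for some integer $a_i$ have measure at most $C\tau/n$. Each $\hat z_i$ is a reflected translate of $e_i$, because $\hat x$ is fixed. By \eqref{eq:nets}, the section of $\Omega_v$ at $b$ thus has measure at most
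\[
C\tau^{-2r}(\vol S(b))^2(\tau/n)^d.
\]
Integrating over $B$ with Lemma~\ref{lem:caps} gives $\vol\Omega_v\leq C\tau^{\ell+d-2r}n^{-d}$. This is \eqref{eq:goal}, since $\ell+d-2r=k-r$.

\smallskip
For the last assertion, apply \eqref{eq:tail} with $n=2^j$ and $\tau=2^{-jd/r}j^{1/r+\eps}$, for any $\eps>0$. The resulting bounds are summable in $j$. The Borel--Cantelli lemma and the monotonicity of $\gamma_n$ give the claim in $\Omega$, and $\omega$ is arbitrary.
\end{proof}

\subsection{Leontief Economies}

A Leontief utility $U_i(y)=\max\{\alpha:\alpha g_i\leq y\}$, with $g_i\in\R^\ell_{++}$, is the value of a linear program in one variable. Such utilities already attain the exponent of Theorem~\ref{th:concave}.

\begin{proposition}\label{prop:leontief}
For every $k>\ell$, there are Leontief utilities and a nonempty open set of endowments in which $\gamma_n(e)=n^{-(k-1)/(\ell-1)+o(1)}$ almost everywhere.
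\end{proposition}

\begin{proof}
Let $p^0:=\one/\ell$. Choose $g_1,\dots,g_k$ spanning $\R^\ell$ with $p^0\cdot g_i=1$, and let $\bar g$ be their mean. Consider the map
\[
(p,\alpha,Y)\longmapsto e:=(\alpha_ig_i-\zeta_i(p,Y))_{i\leq k}
\]
between spaces of dimension $k\ell$. Take as base point $p=p^0$, $\alpha=\one$, $\zeta_i=g_i-\bar g$. There $e_i=\bar g$, and the $\zeta_i$ span $\one^\perp$.

A tangent vector in the kernel of the derivative satisfies $\dot\zeta_i=\dot\alpha_ig_i$. Differentiating $p\cdot\zeta_i=0$ gives $\dot\alpha_i=-\dot p\cdot\zeta_i$. Hence $0=\dot p\cdot\sum_i\dot\zeta_i=-\sum_i(\dot p\cdot\zeta_i)^2$, and the tangent vector vanishes. So the map is a local diffeomorphism.

Choose $\beta\in\R^k\setminus\{0\}$ with $\sum_i\beta_ig_i=0$. Then $\sum_i\beta_i=0$, and $\sum_i\beta_i\zeta_i=0$ at the base point. Hence the vector $(\beta_i\,p\cdot g_i)_i$ lies outside the $r$-dimensional space $\{(q\cdot\zeta_i)_i:q\in\R^\ell\}$ at the base point, and therefore also nearby.

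Fix a nearby point $(p,\alpha,Y)$. For small $\theta>0$, consider the allocation $x^\theta_i:=(\alpha_i+\theta\beta_i)g_i$. It has $z_i=\zeta_i+\theta\beta_ig_i$ and $R_i\equiv0$. We claim that $\gamma(x^\theta)\geq c\theta$. Indeed, if $\gamma(x^\theta)\leq\theta$, then \eqref{eq:pbar} gives $|\bar p\cdot\zeta_i|\leq C\theta$ for all $i$, so $|\bar p-p|\leq C\theta$. The vector
\[
(\bar p\cdot z_i)_i=(\bar p\cdot\zeta_i)_i+\theta(\beta_i\,p\cdot g_i)_i+O(\theta^2)
\]
then has norm at least $c\theta$, and \eqref{eq:pbar} proves the claim.

Suppose that a profile blocks $x^\theta$. By \eqref{eq:identity} and Lemma~\ref{lem:block}, all the entries of $Zu$ are negative for some $u\in\Z^d$ with $0<\|u\|_\infty\leq n$. As $p$ is strictly positive, $|Zu|\leq C|p\cdot Zu|\leq C\theta n$, and so $|Yu|\leq C\theta n$.

On the other hand, for a fixed $u\neq0$, the matrices $Y$ in a bounded set with $|Yu|\leq|u|^{1-d/r-\eps}$ have measure at most $C|u|^{-d-r\eps}$. This is summable over $u$. Hence almost every $Y$ satisfies $|Yu|\geq cn^{1-d/r-\eps}$ for all $n$ and all integer $u$ with $0<\|u\|_\infty\leq n$. For such $Y$, the allocation $x^\theta$ belongs to $\C_n(e)$ when $\theta$ is a small multiple of $n^{-d/r-\eps}$. This is the lower bound, and Theorem~\ref{th:concave} supplies the upper bound.
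\end{proof}

\section{Replication in Smooth Economies}\label{sec:smooth}

We now turn to the setting of \citet{Debreu75}, in which the rate can be computed for each economy. Concavity is no longer required.

\begin{assumption}\label{ass:smooth}
On $\R^\ell_{++}$, each $U_i$ is of class $C^2$, its gradient is strictly positive, and its Hessian is negative definite on the orthogonal complement of the gradient. The upper contour set of every point of $\R^\ell_{++}$ is contained in $\R^\ell_{++}$.
\end{assumption}

We use the following standard facts \citep{Debreu70,MasColell85}. The demand $D_i(p,W)$ at price $p$ and wealth $W$ is of class $C^1$. The expenditure function is of class $C^2$ at strictly positive prices and interior utility levels, and its Hessian in $p$ is negative definite on $\one^\perp$. An endowment is \emph{regular} if the derivative of aggregate excess demand has rank $r$ at every equilibrium price. Regular endowments form an open set of full measure, and each has a finite nonempty set of equilibria.

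For a competitive allocation $x^*$ with matrix of net trades $Z_*$, let
\[
V(x^*):=\{Z_*^\top q:q\in\R^\ell\}\subseteq\R^d.
\]
This is the space of wealth transfers that result from valuing the equilibrium trades at other prices. Its dimension is at most $r$.

\begin{theorem}\label{th:smooth}
Under Assumption~\ref{ass:smooth}, let $e$ be regular. Put $\varphi:=\max_{x^*}\varphi_{V(x^*)}$, where $x^*$ ranges over the competitive allocations. There are constants $c,C>0$ such that, for all large $n$,
\[
c\,\varphi(Cn)\leq\rho_n(e)\leq C\,\varphi(cn)\qquad\text{and}\qquad c\,\varphi(Cn)\leq\sqrt{\gamma_n(e)}\leq C\,\varphi(cn).
\]
\end{theorem}

\begin{proof}
Since $\rho_n(e)\to0$, it suffices to work near one equilibrium $(x^*,p^*)$. Write $V:=V(x^*)$.

\smallskip\noindent\emph{Local coordinates.}
For $t\in\R^d$, put $t_k:=-\sum_{i\leq d}t_i$. By Walras' law, regularity and the implicit function theorem, the equation $\sum_iD_i(p,p\cdot e_i+t_i)=\sum_ie_i$ has, for small $t$, a unique solution $p(t)\in\Delta$ near $p^*$, of class $C^1$ in $t$. Let $x(t)$ be the allocation demanded at this solution. Then $t_i=p(t)\cdot(x_i(t)-e_i)$, and $p(t)$ is the normalized gradient of $U_1$ at $x_1(t)$. So $t$ is also a Lipschitz function of $x(t)$, and
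\begin{equation}\label{eq:chart}
|x(t)-x^*|\asymp|t|.
\end{equation}
For the allocation $x(t)$, the function $R_i$ and its gradient vanish at $p(t)$, and its Hessian is positive definite on $\one^\perp$. Hence, uniformly for small $t$,
\begin{equation}\label{eq:quadratic}
R_i(p)\asymp|p-p(t)|^2\qquad(p\in\Delta).
\end{equation}
Near $p(t)$ this is Taylor's formula. Elsewhere it follows because $R_i$ is convex and bounded.

\smallskip\noindent\emph{Upper bound.}
Let $x\in\C_n(e)$ be close to $x^*$. A price $p_0$ with $R(p_0)=0$ is the normalized gradient of every $U_i$ at $x_i$. Thus $p_0$ is close to $p^*$, and $x=x(t)$ with $t_i=p_0\cdot z_i$ and $p_0=p(t)$.

Put $\tau:=\gamma(x)$. By \eqref{eq:pbar} and \eqref{eq:quadratic}, $|\bar p-p(t)|\leq C\sqrt\tau$, and so $|t_i|\leq k\tau+C\sqrt\tau$. With \eqref{eq:chart}, this gives
\begin{equation}\label{eq:sqrt}
|x-x^*|\leq C\sqrt{\gamma(x)}.
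\end{equation}
Suppose that $\tau>0$. Take $a$ and $\xi$ from Lemma~\ref{lem:flat}, and put $q:=A\xi/(n\tau)$. By \eqref{eq:quadratic}, the diameter of $\Pi$ is at most $C\sqrt\tau$, so $|q|\leq C/(n\sqrt\tau)$. By \eqref{eq:sqrt},
\[
|a-Z_*^\top q|\leq\frac An+C\sqrt\tau\,|q|\leq\frac Cn.
\]
Hence $\dist(a,V)\leq C/n$ and $|a|\leq C/(n\sqrt\tau)$. It follows that
\begin{equation}\label{eq:upper}
\sqrt{\gamma(x)}\leq\frac C{n|a|}\leq C\varphi_V(cn).
\end{equation}

\smallskip\noindent\emph{Lower bound.}
Let $a\in\Z^d\setminus\{0\}$ satisfy $\dist(a,V)\leq1/(4kn)$. Write the projection of $a$ on $V$ as $Z_*^\top q$ with $|q|\leq C|a|$. Since $Z_*^\top p^*=0$, we may choose $q\in\one^\perp$. For a small constant $\delta>0$, put
\[
\theta:=\frac{\delta}{n|a|^2},\qquad t:=\theta a,\qquad x:=x(t).
\]
We show that $x\in\C_n(e)$. Let $s$ be a profile and $u:=(s_i-s_k)_{i\leq d}$, so that $|u|\leq kn$. Note that $p(t)\cdot Zu=\theta\,a\cdot u$.

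If $a\cdot u\geq0$, then \eqref{eq:identity} gives $\sum_is_iw_i(p(t))\leq0$, so $s$ does not block.

Otherwise $a\cdot u=-j$ for an integer $j\geq1$. By \eqref{eq:chart},
\[
|q\cdot Zu+j|\leq\tfrac14+C|q|\,|t|\,n\leq\tfrac14+C\delta.
\]
Thus $q\cdot Zu\leq-j/2$ if $\delta$ is small. The price $p:=p(t)-4\theta q$ belongs to $\Delta$, and \eqref{eq:identity} and \eqref{eq:quadratic} give
\[
\sum_is_iw_i(p)\leq Cn\theta^2|a|^2+\theta j-2\theta j=\theta(C\delta-j)<0.
\]
Again $s$ does not block.

So $x\in\C_n(e)$. The equilibria are isolated, and \eqref{eq:chart} yields $\rho_n(e)\geq c/(n|a|)$. Taking the supremum over $a$, we obtain $\rho_n(e)\geq c\varphi_V(4kn)$. Together with \eqref{eq:sqrt} and \eqref{eq:upper}, this proves all four inequalities.
\end{proof}

\subsection{The Generic Rate}

\begin{corollary}\label{cor:generic}
Under Assumption~\ref{ass:smooth}, the following holds for almost every $e$. If $k\leq\ell$, then $\rho_n(e)\asymp1/n$. If $k>\ell$, then for every $\eps>0$ and all large $n$,
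\[
c\,n^{-\frac{k-1}{\ell-1}}\ \leq\ \rho_n(e)\ \leq\ n^{-\frac{k-1}{\ell-1}}(\log n)^{\frac1{\ell-1}+\eps},
\]
and $\rho_n(e)\geq c\,n^{-\frac{k-1}{\ell-1}}(\log n)^{\frac1{\ell-1}}$ for infinitely many $n$. The same statements hold for $\sqrt{\gamma_n(e)}$.
\end{corollary}

\begin{proof}
Consider the map
\[
\Phi(p,W,Y):=\bigl(D_i(p,W_i)-\zeta_i(p,Y)\bigr)_{i\leq k},
\]
where $p\in\Delta$ is strictly positive, $W\in\R^k_{++}$ and $Y\in\R^{r\times d}$. It is of class $C^1$, and its domain has dimension $r+k+rd=k\ell$. Hence it sends null sets to null sets.

Every equilibrium $(x^*,p)$ of an endowment $e$ gives a representation $e=\Phi(p,W,Y)$ in which $V(x^*)$ is the row space of $Y$. So, for almost every $e$, no equilibrium has its matrix $Y$ in a prescribed null set. If $d\leq r$, almost every $Y$ has row space $\R^d$, and we apply Lemma~\ref{lem:arith}(a). If $d>r$, we apply Lemma~\ref{lem:arith}(b) and (c) with $m=r$. Theorem~\ref{th:smooth} and the monotonicity of $\varphi$ complete the proof.
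\end{proof}

\begin{corollary}\label{cor:debreu}
Under Assumption~\ref{ass:smooth}, let $e$ be regular. If some $V(x^*)$ contains a nonzero integer vector, then $\rho_n(e)\asymp1/n$. Otherwise $\rho_n(e)=o(1/n)$. Endowments of the first kind are dense, and for $k>\ell$ they form a null set.
\end{corollary}

\begin{proof}
By Theorem~\ref{th:smooth}, Lemma~\ref{lem:arith}(a) and Corollary~\ref{cor:generic}, only density remains to be shown. Near a regular endowment, a $C^1$ selection of equilibria gives a right inverse $e\mapsto(p,W,Y)$ of $\Phi$. The dimensions agree, so this is a local diffeomorphism. Thus the endowments for which $Y$ is rational and nonzero are dense there.
\end{proof}

In particular, Debreu's bound cannot be improved on any open set of economies, although for $k>\ell$ it can be improved at almost every point.

\section{Replication in Conic Production}\label{sec:production}

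We return to the conic production games of \citet{MP26}. Let $\K$ be a finite-dimensional closed convex cone, $\A$ a linear map into the resource space $\R^\ell$, and $g$ a vector of market prices. The value function
\[
f(b):=\sup\{\langle g,\xi\rangle:\A\xi=b,\ \xi\in\K\}
\]
is concave and positively homogeneous. We assume that it is finite on an open convex cone $\mathcal O\subseteq\R^\ell$ and that $e_1,\dots,e_k\in\mathcal O$. In the $n$-fold replica, a coalition with profile $s$ is worth $f(e(s))$. Put $b:=\sum_ie_i$.

In the core, every coalition with one player of each type receives exactly $f(b)$, so players of the same type receive the same payoff. We therefore identify the core with the set of $y\in\R^k$ such that $\sum_iy_i=f(b)$ and $s\cdot y\geq f(e(s))$ for all profiles $s$.

The optimal dual solutions for the grand coalition are the supergradients of $f$ at $b$. For almost every $b$ there is only one, $\pi=\nabla f(b)$. In this section, $\rho_n(e)$ is the largest distance from a core payoff to the dual allocation $(\pi\cdot e_i)_{i\leq k}$. The \emph{loss function} $F(b'):=\pi\cdot b'-f(b')$ is nonnegative and sublinear on $\mathcal O$, and $F(b)=0$.

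\begin{proposition}\label{prop:tu}
Let $f$ be differentiable at $b$, and let $P$ be an orthogonal projection of $\R^\ell$ with $Pb=0$. Let $V$ be the row space of $Y:=[Pe_1\cdots Pe_d]$, and let $n\geq2$.
\begin{enumerate}[label=\rm(\alph*)]
\item If $F(b+\eta)\leq C|P\eta|^2$ for all small $\eta$, then $\rho_n(e)\leq C\varphi_V(cn)$.
\item If $F(b+\eta)\geq c|P\eta|^2$ for all small $\eta$, then $\rho_n(e)\geq c\varphi_V(Cn)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Describe an efficient payoff $y$ by $t:=(y_i-\pi\cdot e_i)_{i\leq d}$. For a profile $s$ and $u:=(s_i-s_k)_{i\leq d}$, we have $Pe(s)=Yu$, and the core inequality reads
\begin{equation}\label{eq:tucore}
t\cdot u+F(e(s))\geq0.
\end{equation}

(a) Take $s_k=\lfloor n/2\rfloor$ and $|u|\leq c_0n$, with $c_0$ small. By homogeneity, $F(e(s))\leq C_1|Yu|^2/n$. So, if $y$ is in the core, the set
\[
\mathcal B:=\{u\in\R^d:|u|\leq c_0n,\ t\cdot u+C_1|Yu|^2/n<0\}
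\]
contains no integer point. Suppose that $t\neq0$. Write $t=t'+t''$ with $t'\in V$ and $t''\in V^\perp=\ker Y$, and put $\tau:=|t'|^2+|t''|$. The core is bounded, so $\tau\leq C$ and $|t|\leq C\sqrt\tau$. Define
\[
u_0:=-t'-t''/|t''|,\qquad K:=\{u:|u|\leq1,\ |Yu|\leq\sqrt\tau\},
\]
omitting the last term of $u_0$ if $t''=0$. Then $t\cdot u_0=-\tau$, $|u_0|\leq C$ and $|Yu_0|\leq C\sqrt\tau$. As $Y$ is injective on $V$, we also have $|t\cdot u|\leq C_2\tau$ on $K$.

On the set $\delta n(u_0+K/(2C_2))$, therefore,
\[
|u|\leq C\delta n,\qquad t\cdot u\leq-\delta n\tau/2,\qquad C_1|Yu|^2/n\leq C\delta^2n\tau.
\]
For a small constant $\delta$, this set lies in $\mathcal B$. The flatness theorem gives a nonzero integer vector $a\in(C/n)K^\circ$. Now $K^\circ$ is the convex hull of the unit ball and $\{Y^\top q:|q|\leq\tau^{-1/2}\}$. Hence $\dist(a,V)\leq C/n$ and $|a|\leq C/(n\sqrt\tau)$. We conclude that $|t|\leq C/(n|a|)\leq C\varphi_V(cn)$.

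(b) For a small constant $\delta$, sublinearity gives $F(b+\delta e(s)/n)\leq\delta F(e(s))/n$. So every profile satisfies $F(e(s))\geq c|Yu|^2/n$.

Let $a\in\Z^d\setminus\{0\}$ satisfy $\dist(a,V)\leq1/(2kn)$, and write its projection on $V$ as $Y^\top q$ with $|q|\leq C|a|$. If $a\cdot u=-j\leq-1$, then $|q\cdot Yu|\geq j/2$, and thus $F(e(s))\geq c_1j/(n|a|^2)$. It follows that $t:=c_1a/(n|a|^2)$ satisfies \eqref{eq:tucore} for every profile. Hence $\rho_n(e)\geq c_1/(n|a|)$.
\end{proof}

Call the cone $\K$ \emph{tame} if it is definable in the real field with exponentiation. All the cones listed by \citet[Table~1]{MP26} are tame, and so are their finite products. They include the nonnegative orthant and the second-order, semidefinite, power and exponential cones.

\begin{theorem}\label{th:production}
The following statements hold for almost every $e\in\mathcal O^k$.
\begin{enumerate}[label=\rm(\roman*)]
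\item For every cone $\K$, $\rho_n(e)=O(1/n)$. If $k>\ell$, then for every $\eps>0$,
\[
\rho_n(e)=O\Bigl(n^{-\frac{k-1}{\ell-1}}(\log n)^{\frac1{\ell-1}+\eps}\Bigr).
\]
\item Let $\K$ be tame, and let $m\leq\ell-1$ be the rank of $\nabla^2f(b)$. If $m=0$, the core reduces to the dual allocation for all large $n$. If $m\geq k-1$, then $\rho_n(e)\asymp1/n$. If $0<m<k-1$, then for every $\eps>0$ and all large $n$,
\[
c\,n^{-\frac{k-1}m}\leq\rho_n(e)\leq n^{-\frac{k-1}m}(\log n)^{\frac1m+\eps}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Alexandrov's theorem, a concave function has a second-order Taylor expansion almost everywhere. At such a point $b$, we have $F(b+\eta)\leq C|\eta|^2$ for small $\eta$. By homogeneity, $F(b+\eta)\leq C|P\eta|^2$, where $P$ projects on $b^\perp$. So Proposition~\ref{prop:tu}(a) applies.

For fixed $b$, the matrix $Y$, written in a basis of the range of $P$, is the image of $(e_1,\dots,e_d)$ under a surjective linear map. Hence it avoids any given null set for almost every $(e_1,\dots,e_d)$. The claim follows from $\varphi_V(T)\leq1/T$, Lemma~\ref{lem:arith}(c) and Fubini's theorem.

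(ii) The real field with exponentiation is o-minimal \citep{Wilkie96}, and $f$ is definable in it. By $C^2$ cell decomposition \citep[Chapter~7]{vdD98}, outside a closed null set the function $f$ is of class $C^2$ and its Hessian has locally constant rank. Let $b$ be such a point, let $L:=\ker\nabla^2f(b)$, and let $P$ project on $L^\perp$. By homogeneity, $b\in L$.

By the constant rank theorem, the set $\{\nabla f=\pi\}$ is, near $b$, a manifold with tangent space $L$ at $b$. It coincides there with the convex set $\{F=0\}$, so it is a relatively open piece of $b+L$. Thus $F$ and $\nabla F$ vanish at $b+\eta-P\eta$ for small $\eta$. Near $b$, the Hessian of $F$ is uniformly positive definite on $L^\perp$. Taylor's formula now gives $F(b+\eta)\asymp|P\eta|^2$, and both parts of Proposition~\ref{prop:tu} apply.

The projection $P$ has rank $m$ and depends only on $b$, continuously. If $m=0$, then $V=\{0\}$. If $m\geq d$, then $V=\R^d$ for almost every $(e_1,\dots,e_d)$. In the remaining case, we conclude as in (i), using Lemma~\ref{lem:arith}(b) and (c).
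\end{proof}

Linear production games have $m=0$ almost everywhere, in agreement with Owen's finite convergence. The portfolio games of \citet{MP26} with additive risk thresholds have two resources, capital and risk. At almost every endowment, their cores therefore converge either in finitely many steps or at the rate $n^{-(k-1)+o(1)}$.

\subsection{The Replicated Cobb--Douglas Game}

For $f(b)=\prod_jb_j^{\lambda_j}$, with positive elasticities adding up to one, the Hessian has rank $\ell-1$ throughout $\R^\ell_{++}$. Both parts of Proposition~\ref{prop:tu} then apply at \emph{every} endowment, with $P$ the projection on $b^\perp$. This allows explicit computations.

\begin{example}[Labor and capital]
Let $f(b)=\sqrt{b_1b_2}$, $k\geq3$ and $\alpha:=2^{1/d}$. Put $\sigma_i:=\alpha^{i-1}$ for $i\leq d$, $\sigma_k:=-\sum_{i\leq d}\sigma_i$, and $e_i:=(2k+\sigma_i,\,2k-\sigma_i)$. Then $V$ is the line spanned by $(1,\alpha,\dots,\alpha^{d-1})$.

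These numbers form a basis of a real number field of degree $d$, so the line is badly approximable: $\dist(a,V)\geq c|a|^{-1/(d-1)}$ for all $a\in\Z^d\setminus\{0\}$ \citep[Chapter~II]{Schmidt80}. With Lemma~\ref{lem:arith}(b), this gives $\varphi_V(T)\asymp T^{-d}$, and hence
\[
\rho_n(e)\asymp n^{-(k-1)}.
\]
If $\alpha$ is replaced by any nearby rational number, then $\rho_n(e)\asymp1/n$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

When types outnumber goods, prices describe the core of a replicated economy far more accurately than the classical bounds indicate. At almost every endowment, the exponent $(k-1)/(\ell-1)$ is exact for the distance in smooth economies. It is also the best exponent for the gap that is valid for all concave utilities. In conic production games over the standard cones, the rank of the Hessian of the value function takes the place of $\ell-1$.

The restriction to almost every endowment cannot be removed, since arithmetic coincidences among the trades restore the rate $1/n$. In regular smooth economies, Theorem~\ref{th:smooth} accounts for these exceptions as well. Our constants depend on the economy, and we have not tracked their growth with $k$ and $\ell$.

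\subsection*{Future research}
For nonsmooth exchange economies, Theorem~\ref{th:concave} controls the gap, and the generic rate for the distance remains to be found. That theorem needs concavity, rather than quasiconcavity, only to discretize the utility levels, so it is natural to ask whether it holds for all convex preferences. A further question is the rate of conic production games at endowments where the dual optimum is not unique.

\begin{thebibliography}{99}

\bibitem[Anderson(1978)]{Anderson78}
R.~M. Anderson. An elementary core equivalence theorem. \emph{Econometrica}, 46:1483--1487, 1978.

\bibitem[Anderson(1987)]{Anderson87}
R.~M. Anderson. Gap-minimizing prices and quadratic core convergence. \emph{Journal of Mathematical Economics}, 16:1--15, 1987.

\bibitem[Anderson(1992)]{Anderson92}
R.~M. Anderson. The core in perfectly competitive economies. In \emph{Handbook of Game Theory with Economic Applications}, volume~1, pages 413--457. North-Holland, 1992.

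\bibitem[Arya et~al.(2012)]{AFM12}
S.~Arya, G.~D. da~Fonseca, and D.~M. Mount. Polytope approximation and the Mahler volume. In \emph{Proceedings of the 23rd ACM--SIAM Symposium on Discrete Algorithms}, pages 29--42, 2012.

\bibitem[Aumann(1979)]{Aumann79}
R.~J. Aumann. On the rate of convergence of the core. \emph{International Economic Review}, 20:349--357, 1979.

\bibitem[Barman and Echenique(2019)]{BE19}
S.~Barman and F.~Echenique. The Edgeworth conjecture with small coalitions and approximate equilibria in large economies. arXiv:1905.05165, 2019.

\bibitem[Beresnevich and Velani(2010)]{BV10}
V.~Beresnevich and S.~Velani. Classical metric Diophantine approximation revisited: the Khintchine--Groshev theorem. \emph{International Mathematics Research Notices}, 2010(1):69--86, 2010.

\bibitem[Cheng(1981)]{Cheng81}
H.-C. Cheng. What is the normal rate of convergence of the core? (Part~I). \emph{Econometrica}, 49:73--83, 1981.

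\bibitem[Debreu(1970)]{Debreu70}
G.~Debreu. Economies with a finite set of equilibria. \emph{Econometrica}, 38:387--392, 1970.

\bibitem[Debreu(1975)]{Debreu75}
G.~Debreu. The rate of convergence of the core of an economy. \emph{Journal of Mathematical Economics}, 2:1--7, 1975.

\bibitem[Debreu and Scarf(1963)]{DS63}
G.~Debreu and H.~Scarf. A limit theorem on the core of an economy. \emph{International Economic Review}, 4:235--246, 1963.

\bibitem[Dierker(1975)]{Dierker75}
E.~Dierker. Gains and losses at core allocations. \emph{Journal of Mathematical Economics}, 2:119--128, 1975.

\bibitem[van den Dries(1998)]{vdD98}
L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem[Geller(1987)]{Geller87}
W.~Geller. Almost quartic core convergence. Unpublished, 1987.

\bibitem[Grodal(1975)]{Grodal75}
B.~Grodal. The rate of convergence of the core for a purely competitive sequence of economies. \emph{Journal of Mathematical Economics}, 2:171--186, 1975.

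\bibitem[Kannan and Lov\'asz(1988)]{KL88}
R.~Kannan and L.~Lov\'asz. Covering minima and lattice-point-free convex bodies. \emph{Annals of Mathematics}, 128:577--602, 1988.

\bibitem[Mart\'inez-Ant\'on and Puerto(2026)]{MP26}
M.~Mart\'inez-Ant\'on and J.~Puerto. Cooperation in conic programming with applications to control, production, and portfolio. arXiv:2607.04499, 2026.

\bibitem[Mas-Colell(1985)]{MasColell85}
A.~Mas-Colell. \emph{The Theory of General Economic Equilibrium: A Differentiable Approach}. Cambridge University Press, 1985.

\bibitem[Owen(1975)]{Owen75}
G.~Owen. On the core of linear production games. \emph{Mathematical Programming}, 9:358--370, 1975.

\bibitem[Samet and Zemel(1984)]{SZ84}
D.~Samet and E.~Zemel. On the core and dual set of linear programming games. \emph{Mathematics of Operations Research}, 9:309--316, 1984.

\bibitem[Schmidt(1980)]{Schmidt80}
W.~M. Schmidt. \emph{Diophantine Approximation}. Lecture Notes in Mathematics 785. Springer, 1980.

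\bibitem[Shapley(1975)]{Shapley75}
L.~S. Shapley. An example of a slow-converging core. \emph{International Economic Review}, 16:345--351, 1975.

\bibitem[Wilkie(1996)]{Wilkie96}
A.~J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{Journal of the American Mathematical Society}, 9:1051--1094, 1996.

\end{thebibliography}

\end{document}
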